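# Minimax-Optimal Treatment Effect Estimation in Trials through Tail-Completed Borrowing of External Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) with few controls can be supplemented by external controls (ECs), some of which may be biased. Yang et al. (2026) rank the ECs by influence score and prove that their rule finds the top-ranked subset with the smallest mean squared error (MSE). We show that this best subset can itself be polynomially suboptimal, and we determine what the best estimator of any kind can achieve. Our estimator keeps the influence ranking but gives the RCT controls full weight in the region from which ECs are discarded. It satisfies a finite-sample oracle inequality for arbitrary EC outcomes. For every distribution of individual EC biases and every outcome moment of order $p>2$, we obtain the minimax MSE up to constants. One data-driven estimator attains all these rates up to a logarithmic factor and an additive term, and we prove lower bounds for both costs. For example, take $m$ RCT controls, large treated and external samples, four moments, and a fraction $m^{-2/3}$ of biased ECs. The best subset can then have MSE of order at least $m^{-1}$, whereas the minimax MSE is of order $m^{-7/6}$. Under fixed allocation, we give a necessary and sufficient condition for retaining the full efficiency gain of exchangeable ECs.

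**Keywords**: Causal Inference, External Controls, Minimax Estimation, Selective Borrowing.

## 1. Introduction

Randomization protects a trial against confounding, but the control arm of a randomized controlled trial (RCT) is often small. Registries and earlier studies can supply many more untreated individuals, known as *external controls* (ECs) (Pocock, 1976). If the ECs are exchangeable with the RCT controls given covariates, pooling yields an efficient estimator of the average treatment effect (ATE) (Li et al., 2023). If some of them are not, pooling is biased.

Yang et al. (2026) address this problem at the level of individuals. They rank the ECs by an influence score, pool the top $k$ with the RCT, and choose $k$ by minimizing an estimated mean squared error (MSE). Their main guarantee, Theorem 3, assumes bounded outcomes and a fixed gap between the best MSE and the others. It states that the best of the ranked subsets is selected with probability tending to one. This compares the rule with its own candidates and leaves open how good the best candidate is.

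*Our aim is to replace optimality among ranked subsets by optimality among all estimators, without exchangeability. This requires (a) candidates that incur no truncation bias from discarding ECs, together with a rule for choosing among them, and (b) the smallest MSE that any estimator can attain for a given distribution of individual biases.*

*For goal (a)*, note that a large influence score usually reflects a large residual. Discarding such ECs removes real tail outcomes along with the outliers. Pooling then dilutes the RCT controls, which are the only remaining source of information about that tail. We instead use the retained ECs for the center of the outcome distribution and the RCT controls, at full weight, for the tail. We call this *tail completion*.

*For goal (b)*, we write each EC outcome as an exchangeable outcome plus an individual bias $b$, which is always possible. Suppose there are $n$ RCT participants, about $m$ of them controls, and $N$ ECs. If the residuals have a bounded $p$th moment, we prove that the minimax MSE is of order

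$$
\frac1n+\frac1{m+N}+\inf_{t\ge0}\left[\{\mathbb E\min(|b|,t)\}^2+\min\left(\frac1m,\ \frac{t^{2-p}}m,\ t^{2-2p}\right)\right],
$$

whatever the law of $|b|$. Our results are the following.

- Influence-ranked pooling can miss this rate by a power of $m$, even if $k$ is chosen with knowledge of the true ATE (Proposition 1 and Example 1).
- The tail-completed estimator satisfies a finite-sample oracle inequality that needs no gap, no bounded outcomes and no correct outcome model (Theorems 1 and 2).
- The displayed rate is minimax for every bias distribution, and one estimator adapts to all of them at a cost that we bound from both sides (Theorems 3 and 4).
- Under fixed allocation, the full efficiency gain can be retained if and only if $\mathbb E\min(|b|,1)=o(n^{-1/2})$ (Theorem 5).

## 2. Related Work

**Selective Borrowing**: Gao et al. (2025) assign a bias parameter to each EC and select those whose penalized estimate is zero. Yang et al. (2026) introduced the influence ranking that we use, and Wu et al. (2026) describe its implementation. Zhu et al. (2026) review conformal selection and give conditions for selection consistency. These methods pool the selected ECs with the RCT controls. We change what is done with the selected set and compare the result with all estimators.

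**Data Combination**: Chen et al. (2021) bound the mean bias of the external estimator by $\bar\Delta$. In a Gaussian model they obtain the minimax rate $(m+N)^{-1}+\min(m^{-1},\bar\Delta^2)$, which is attained by either pooling or ignoring the external data. Armstrong et al. (2025) study optimal adaptation to $\bar\Delta$. Yao and Yin (2026) extend this to Hilbert-space classes of conditional mean discrepancies, and Han et al. (2025) treat auxiliary samples within a Wasserstein-2 ball. We use the whole distribution of individual biases. The two extremes then correspond to $t=\infty$ and $t=0$, and an intermediate $t$ can be polynomially better than both.

**Robust Estimation**: With a single sample, a contaminated fraction $\epsilon$ contributes $\epsilon^{2-2/p}$ to the squared error (Lugosi and Mendelson, 2021; Oliveira et al., 2025). Nietert et al. (2024) and Pittas and Pensia (2024) combine outliers with small perturbations of all observations. Charikar et al. (2017) allow a few trusted observations, and Chaudhuri et al. (2025) study bounded or Gaussian data with heterogeneous corruption rates. We allow an arbitrary bias distribution, which our adaptive estimator does not know.

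Several of our tools are established. The selection rule follows Goldenshluger and Lepski (2011), and the two-point risk argument follows Brown and Low (1996). Correcting one data source with another is the control-variate idea used by Yang and Ding (2020). Peng (2001) estimates the center and the tail of a mean separately within one sample. Integrals of square-root tail probabilities appear in del Barrio et al. (1999).

Section 3 fixes notation, and Section 4 shows the limitation of pooling. Section 5 defines the estimator, Section 6 states its guarantees, and Section 7 gives examples. Section 8 concludes. All proofs are in the Supplementary Material.

## 3. Preliminaries

### 3.1. Notation and Setup

The RCT provides $n$ independent copies $\{(X_i,A_i,Y_i):i\in\mathcal R\}$ of covariates, a binary treatment and the outcome $Y=AY(1)+(1-A)Y(0)$. Its controls are indexed by $\mathcal C$. The ECs $\{(X_j,Y_j):j\in\mathcal E\}$ are $N$ independent and identically distributed (i.i.d.) observations, independent of the RCT. Their covariate law has a density $\varrho>0$ with respect to the RCT covariate law $P_X$. Variables without an index refer to the RCT population, and $Z=(X,Y)$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$.

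**Assumption 1** (Randomization). $A$ is independent of $\{Y(0),Y(1)\}$ given $X$. The propensity score $e_1(x)=\mathbb P(A=1\mid X=x)\in(0,1)$ is known, and $m:=n\inf_x\{1-e_1(x)\}\ge1$.

When $e_1$ is constant, $m$ is the expected number of RCT controls.

Attach to each EC an unobserved outcome $Y_j^\circ$ whose law given $X_j$ is that of $Y(0)$ given $X$ in the RCT, with the triples $(X_j,Y_j,Y_j^\circ)$ i.i.d. Such a coupling always exists, and our upper bounds hold for every choice of it. The *individual bias* and the *bias curve* are

$$
b_j=Y_j-Y_j^\circ,\qquad \Delta(t)=\int \mathbb E\{\min(|b_j|,t)\mid X_j=x\}\,dP_X(x).
$$

Exchangeability holds exactly when one can take $b_j=0$.

### 3.2. Estimation Based on No Borrowing and Full Borrowing

Let $\hat\mu_0,\hat\mu_1$ be working outcome regressions, and let $\hat\varrho>0$ be a working density ratio. These functions and the influence score below are fitted on an independent training sample, on which we condition throughout. With cross-fitting, the upper bounds apply to each fold and pass to the average by the triangle inequality. Define

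$$
U=Y-\hat\mu_0(X),\qquad c(x)=\frac1{n\{1-e_1(x)\}+N\hat\varrho(x)},\qquad w(x)=\frac1{n\{1-e_1(x)\}}-c(x).
$$

Both weights lie in $[0,1/m]$. Write $c_i=c(X_i)$, $w_i=w(X_i)$ and $\bar c=\sup_x c(x)$, and let

$$
H=\frac1n\sum_{i\in\mathcal R}\left[\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{A_i\{Y_i-\hat\mu_1(X_i)\}}{e_1(X_i)}\right]-\sum_{i\in\mathcal C}c_iU_i .
$$

The RCT-only augmented inverse probability weighting estimator and the full-borrowing estimator are

$$
\hat\tau_{\rm aipw}=H-\sum_{i\in\mathcal C}w_iU_i,\qquad \hat\tau_{\mathcal E}=H-\sum_{j\in\mathcal E}c_jU_j .
$$

The latter is the estimator in Section 6.1 of Yang et al. (2026), with sampling score $n/(n+N\hat\varrho)$. It is semiparametrically efficient under exchangeability and the nuisance conditions of their Lemma 2.

Our benchmark is the infeasible estimator that removes every individual bias and then borrows all ECs:

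$$
\hat\tau^\circ=H-\sum_{j\in\mathcal E}c_jU_j^\circ,\qquad U_j^\circ=Y_j^\circ-\hat\mu_0(X_j).
$$

## 4. Motivation

The limitation of pooling is already visible without covariates. The influence score of Yang et al. (2026) is then proportional to $|y-\bar Y_{\mathcal C}|$, where $\bar Y_{\mathcal C}$ is the RCT control mean. Let $\mathcal S_k$ contain the $k$ ECs with the smallest scores, and let $\bar Y_1$ be the treated mean, with empty means set to zero. With nuisance functions estimated by sample means, their candidates are

$$
\hat\tau_{\mathcal S_k}=\bar Y_1-\frac{\sum_{i\in\mathcal C}Y_i+\sum_{j\in\mathcal S_k}Y_j}{|\mathcal C|+k}.
$$

**Proposition 1** (Limitation of pooling). Let $p>2$, $0<\epsilon\le1$, $N\ge1$ and $n>m\ge m_0(p)$, where $m_0(p)$ is a sufficiently large constant. There is a law with $Y(1)=0$, $\mathbb E|Y(0)|^p\le1$ and $\mathbb P(b_j\ne0)=\epsilon$ such that

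$$
\mathbb E\min_{0\le k\le N}(\hat\tau_{\mathcal S_k}-\tau)^2\ \ge\ \frac1{60}\min\left(\frac1m,\ \epsilon^{2-2/p}\right).
$$

Moreover, let $\hat\mu_{\mathcal E}$ be any statistic of the ECs alone. For some such law, the same bound holds for every estimator $\bar Y_1-\lambda\hat\mu_{\mathcal E}-(1-\lambda)\bar Y_{\mathcal C}$ with a data-dependent $\lambda\in[0,1]$.

The minimum is inside the expectation, so no rule for choosing $k$ avoids this bound. The second statement covers test-then-pool and shrinkage rules, even when they use a robust external estimator. The bound is the better of the rates available from the two sources separately. We will show that the two sources together can do polynomially better.

## 5. Tail-Completed Sample Borrowing Framework

### 5.1. Completing the Tail with RCT Controls

For squared loss, the gradient at $z=(x,y)$ is the residual times a function of $x$. The influence score therefore has the form

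$$
s(z)=\ell(x)\,|y-\hat\mu_0(x)|.
$$

We allow any such score with $1\le\ell\le\kappa$ for some finite $\kappa$. After rescaling, this covers a nondegenerate linear fit with an intercept and bounded covariates.

For a level $t>0$, average the indicators of the nested influence sets over a range of cutoffs:

$$
\chi_t(z)=\frac1t\int_t^{2t}1\{s(z)\le u\}\,du .
$$

An EC is fully retained if its score is at most $t$ and discarded if its score is at least $2t$. The mean residual of the retained ECs is

$$
\nu_t=\frac{\sum_{j\in\mathcal E}c_j\chi_t(Z_j)U_j}{\sum_{j\in\mathcal E}c_j\chi_t(Z_j)},
$$

with $0/0=0$. The tail-completed candidate is

$$
\hat\tau_t=H-\nu_t\sum_{j\in\mathcal E}c_j-\sum_{i\in\mathcal C}w_i\{1-\chi_t(Z_i)\}(U_i-\nu_t).\tag{1}
$$

The last sum is the tail completion. An RCT control with a large score receives the total weight $c_i+w_i$, as it would with no borrowing. For small $t$, the candidate equals $\hat\tau_{\rm aipw}$, and for large $t$ it equals $\hat\tau_{\mathcal E}$. We set $\hat\tau_0=\hat\tau_{\rm aipw}$.

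### 5.2. Choosing the Borrowing Level

Fix $L\ge1$, with default value $L=1+\log m$. We measure the sampling error of the completed tail by

$$
r(t)=60\sqrt{\frac Lm}\int_t^\infty\hat S(u)^{1/2}\,du,\qquad \hat S(u)=\sum_{i\in\mathcal C}(c_i+w_i)\,1\{s(Z_i)>u\}.
$$

The bias of a candidate is assessed against every candidate that borrows less, since those with a small $r$ are more precise references than $\hat\tau_{\rm aipw}$.

> **Algorithm 1** (Tail-Completed Influence-Based Borrowing).
>
> **Input:** The RCT data, the ECs, the working functions and $L$.
>
> **Step 1:** Score all RCT controls and ECs. Let $t_0$ be half the smallest positive score, or $1$ if there is none. Form the grid $\mathcal T=\{t_0,2t_0,4t_0,\dots\}$, stopping at the first point that is at least the largest score.
>
> **Step 2:** For $t\in\mathcal T$, compute $\hat\tau_t$, $r(t)$ and
> $$\widehat{\rm bias}(t)=\max_{u\in\mathcal T,\,u\le t}\{|\hat\tau_t-\hat\tau_u|-2r(u)\}_+ .$$
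>
> **Step 3:** Let $\hat t$ minimize $J(t)=\widehat{\rm bias}(t)+2r(t)$ over $\mathcal T$.
>
> **Return:** $\hat\tau=\hat\tau_{\hat t}$.

The algorithm does not use the bias distribution, the number of outcome moments or the outcome scale.

## 6. Improved Estimation via Tail Completion

### 6.1. Guarantees for Arbitrary ECs

Define the score tail and its integral by

$$
S(u)=\mathbb P\{s(X,Y(0))>u\},\qquad T(t)=\int_t^\infty S(u)^{1/2}\,du,
$$

and assume $T(0)<\infty$. Let $\zeta$ be the $L_2(P_X)$ norm of $Nc\,(\varrho-\hat\varrho)$. It is at most the norm of $\varrho/\hat\varrho-1$.

**Condition 1.** (a) $\varrho\le2\hat\varrho$; (b) $\zeta^2\le L/m$.

This condition concerns only the covariates. In this subsection and in Proposition 2, $C$ is a universal constant.

**Theorem 1** (Bias-variance analysis). Under Assumption 1 and Condition 1(a), for every $t\ge0$,

$$
\mathbb E(\hat\tau_t-\hat\tau^\circ)^2\le C\left[\kappa^2\{\Delta(t)^2+\bar c\,t\,\Delta(t)\}+(m^{-1}+\zeta^2)\,T(t)^2\right].
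$$

Theorem 1 accounts for the fact that the ECs are selected on their outcomes. Each individual bias is capped at $t$. The discarded tail enters through the sampling error $T(t)^2/m$, and not through a truncation bias.

**Theorem 2** (Oracle inequality). Under Assumption 1 and Condition 1,

$$
\mathbb E(\hat\tau-\hat\tau^\circ)^2\le C\inf_{t\ge0}\left[\kappa^2\{\Delta(t)^2+\bar c\,t\,\Delta(t)\}+\frac Lm\,T(t)^2\right]+C\,\Gamma^2,
$$

where

$$
\Gamma=e^{-L/2}m^{-1/2}\,T(0)+\int_0^\infty\min\left\{\frac1m,\sqrt{\frac{S(u)}m}\right\}du .
$$

Even if Condition 1 fails, $\mathbb E(\hat\tau-\hat\tau_{\rm aipw})^2\le C(L/m)\,T(0)^2$.

If $\mathbb E|Y(0)-\hat\mu_0(X)|^p\le1$ with $p>2$, then $S(u)\le\min\{1,(\kappa/u)^p\}$. Integrating, and splitting the integral in $\Gamma$ at $u=\kappa m^{1/p}$, gives

$$
T(t)^2\lesssim\min(1,t^{2-p}),\qquad \Gamma^2\lesssim e^{-L}/m+m^{-2+2/p},\tag{2}
$$

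with constants depending on $p$ and $\kappa$.

The proof of Theorem 3 of Yang et al. (2026) bounds the excess MSE over the best ranked subset by a fixed constant. Whenever $\hat\tau_{\rm aipw}$ has MSE $O(1/m)$, the last statement of Theorem 2 bounds this excess for $\hat\tau$ by $O(L/m)$. The first statement gives the much stronger comparison that we develop next.

### 6.2. Optimality among All Estimators

Put $\omega=1/\min(n,m+N)$. Throughout this subsection, $p>2$, and Assumption 1, Condition 1(a) and the following condition hold.

**Condition 2.** For a constant $M\ge1$, we have $\varrho,\hat\varrho\in[1/M,M]$, $e_1\ge1/M$ and $n(1-e_1)\le Mm$. Also $|\hat\mu_0|,|\hat\mu_1|,\kappa\le M$ and $\zeta^2\le M\omega$.

The bound on $\zeta$ is the parametric rate for the sampling score, and $\zeta=0$ if $\varrho$ is known. Constants in $\lesssim$ and $\asymp$ now depend only on $p$ and $M$.

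Fix the covariate laws, the propensity score and the working functions. For any probability law $\Lambda$ on $[0,\infty]$, let $\mathcal P(\Lambda)$ consist of all outcome laws and couplings such that

$$
\mathbb E|Y(a)-\hat\mu_a(X)|^p\le1\quad(a=0,1),\qquad \int\mathbb P(|b_j|>v\mid X_j=x)\,dP_X(x)\le\Lambda(v,\infty]\quad(v\ge0).
$$

The moment bound fixes the unit of measurement. Every EC distribution is covered by some $\Lambda$. Point masses at $0$ and at $\infty$ give the exchangeable class $\mathcal P_0$ and the unrestricted class $\mathcal P_\infty$. For $1\le L\le m$, define

$$
\Delta_\Lambda(t)=\int\min(v,t)\,d\Lambda(v),\qquad v_L(t)=\min\left(\frac Lm,\ \frac Lm\,t^{2-p},\ t^{2-2p}\right),
$$

with $v_L(0)=L/m$, and

$$
\Phi_L(\Lambda)=\inf_{t\ge0}\{\Delta_\Lambda(t)^2+v_L(t)\}.
$$

**Theorem 3** (Minimax rate). For every $\Lambda$,

$$
\inf_{\check\tau}\ \sup_{\mathcal P(\Lambda)}\mathbb E(\check\tau-\tau)^2\ \asymp\ \omega+\Phi_1(\Lambda).
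$$

The infimum is over all estimators, including those that know $\Lambda$, $p$ and the covariate laws. The rate is attained by (1), with or without its last sum, at a deterministic level $t$.

The three terms of $v_1$ correspond to ignoring the ECs, completing the tail and dropping the tail. Algorithm 1 is not told which is appropriate.

**Theorem 4** (Adaptation). Let $1\le L\le m$.

(a) Under Condition 1(b), the estimator of Algorithm 1 satisfies, for every $\Lambda$ and every $p>2$,

$$
\sup_{\mathcal P(\Lambda)}\mathbb E(\hat\tau-\tau)^2\lesssim\omega+\Phi_L(\Lambda)+e^{-L}/m+(L/m)^{2-2/p}.
$$

(b) There is $\gamma=\gamma(p,M)>0$ with the following property. Any estimator whose maximal MSE over $\mathcal P_0$ is at most $\gamma e^{-L}\Phi_L(\Lambda)$ has maximal MSE at least $\gamma\,\Phi_L(\Lambda)$ over $\mathcal P(\Lambda)$.

(c) Let $\hat\mu_0=\hat\mu_1=0$. Any scale-equivariant estimator with finite maximal MSE over $\mathcal P_\infty$ has maximal MSE $\gtrsim m^{-2+2/p}$ over $\mathcal P_0$.

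Take $L=1+\log m$. The term $e^{-L}/m$ is then negligible, and $\Phi_L\le L\Phi_1$. Hence $\hat\tau$ is minimax up to logarithmic factors, simultaneously over all classes whose minimax risk is at least $m^{-2+2/p}$. By (c), this floor cannot be avoided by a procedure that is indifferent to the outcome scale.

The logarithm in $\Phi_L$ is also needed. Suppose an estimator has MSE at most $m^{-\eta}\Phi_1(\Lambda)$ over $\mathcal P_0$, for a fixed $\eta>0$. Part (b), applied at $(\eta/2)\log m$, shows that for large $m$ its maximal MSE over $\mathcal P(\Lambda)$ is at least of order $\Phi_{1+\log m}(\Lambda)$.

When $m\asymp n$, the treated arm fixes the rate at $1/n$, and the relevant question is first-order efficiency.

**Theorem 5** (Efficiency threshold). Let $n\to\infty$ with $m/n$ and $N/n$ bounded away from zero and with $p,M$ fixed. Let $\Lambda$ depend on $n$, and put $x_n=n\Delta_\Lambda(1)^2+1/n$.

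(a) If $L\to\infty$ and $L^{2/(p-2)}x_n\to0$, then $\sup_{\mathcal P(\Lambda)}n\,\mathbb E(\hat\tau-\hat\tau^\circ)^2\to0$. Such an $L$ exists whenever $\sqrt n\,\Delta_\Lambda(1)\to0$.

(b) If $\sqrt n\,\Delta_\Lambda(1)\not\to0$, no estimator $\check\tau$ satisfies $\sqrt n(\check\tau-\hat\tau^\circ)\to0$ in probability uniformly over $\mathcal P(\Lambda)$.

Under (a), $\hat\tau$ inherits the limit distribution of the full-borrowing estimator computed from unbiased ECs. With a fraction $\epsilon$ of arbitrarily biased ECs, the threshold is $\epsilon=o(n^{-1/2})$. For $N/n\to\infty$, Proposition 1 shows that influence-ranked pooling can already lose this property at the polynomially smaller fraction $\epsilon=n^{-p/(2p-2)}$.

## 7. Borrowing Behavior of the Proposed Method

**Example 1** (Outliers and drift). Let $\Lambda$ put mass $\epsilon\le1/2$ at $\infty$ and the rest at $\delta\le1$. Then $\Delta_\Lambda(t)\asymp\epsilon t+\delta$ for $t\ge1$, while $v_L(t)=L/m$ for $t\le1$. Minimizing each branch gives

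$$
\Phi_L(\Lambda)\asymp\min\left[\frac Lm,\ \delta^2+\min\left\{\epsilon^{2-4/p}\left(\frac Lm\right)^{2/p},\ \epsilon^{2-2/p}\right\}\right].
$$

For $\delta=0$ and $m^{-1}\ll\epsilon\ll m^{-1/2}$, the rate $\Phi_1\asymp\epsilon^{2-4/p}m^{-2/p}$ is smaller than both $1/m$ and $\epsilon^{2-2/p}$.

Take no covariates, $p=4$, $\delta=0$, $\epsilon=m^{-2/3}$ and $n,N\ge m^{7/6}$. The worst-case MSEs are as follows.

| Estimator | Order of the MSE |
|---|---|
| Best influence-ranked subset, $k$ chosen knowing $\tau$ | at least $m^{-1}$ |
| Any shrinkage between $\bar Y_{\mathcal C}$ and an external estimator | at least $m^{-1}$ |
| Algorithm 1 with $L=1+\log m$ | at most $m^{-7/6}\sqrt{\log m}$ |
| Minimax risk | $m^{-7/6}$ |

**Example 2** (Biases of all sizes). Let $\Lambda(v,\infty]=\epsilon\min(1,v^{-\theta})$ with $0<\theta<1$, so that the biases may have infinite mean. Then $\Delta_\Lambda(t)\asymp\epsilon t^{1-\theta}$ for $t\ge1$. For $m^{-1+\theta/p}\le\epsilon\le m^{-1/2}$,

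$$
\Phi_1(\Lambda)\asymp m^{-1}(m\epsilon^2)^{(p-2)/(p-2\theta)},
$$

with constants that also depend on $\theta$. Algorithm 1 adapts to the unknown exponent $\theta$.

The method also retains a main attraction of influence ranking: it can discard a large share of clearly incompatible ECs.

**Proposition 2** (Gross outliers). Let Assumption 1 and Condition 1 hold. Suppose the i.i.d. ECs carry unobserved labels $G_j\sim{\rm Bernoulli}(\rho)$, with $G_j$ independent of $(X_j,Y_j^\circ)$ and $\rho\ge m\bar c$. Suppose that, for some $t>0$, $s(Z_j)\ge4t$ whenever $G_j=0$. Let $\Delta_G$ be the bias curve given $G_j=1$, and let $\hat\tau^\circ_G=H-\sum_{j\in\mathcal E}c_jG_jU_j^\circ/\rho$. Then

$$
\mathbb E(\hat\tau-\hat\tau_G^\circ)^2\le C\left[\kappa^2\{\Delta_G(t)^2+t^2\bar c/\rho\}+\frac Lm\,T(t)^2+\Gamma^2\right].
$$

The gross outliers may form a majority. They affect the bound only through $\bar c/\rho$, which is of order at most $1/(\rho N)$ under Condition 2.

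## 8. Conclusion

Selecting the best influence-ranked subset does not by itself give optimal borrowing, because pooling dilutes the RCT controls in the region where the ECs are discarded. Tail completion removes this loss and attains the minimax rate for every distribution of individual biases, at the adaptation costs described in Theorem 4.

The comparison has limits. We do not claim that $\hat\tau$ has smaller MSE than the best ranked subset at every law. A polynomial gain in the total MSE requires a treated arm that is estimated more precisely than the control arm; otherwise the gain is that of Theorem 5. Our bounds use the distribution of individual biases, which carries more information than a bound on the mean bias. The working functions are fitted on separate data, and the constant 60 is conservative. Numerical calibration and confidence intervals remain to be studied.

---

# Supplementary Material

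Sums over $j$ run over $\mathcal E$. Write $Z_j^\circ=(X_j,Y_j^\circ)$ and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$, and define

$$
D(f)=\sum_{i\in\mathcal C}w_if(Z_i)-\sum_jc_jf(Z_j^\circ),\qquad \hat\Delta(t)=\sum_jc_j\min(|b_j|,t).
$$

Let $\alpha=n(1-e_1)w=N\hat\varrho c$ and $\beta=N\varrho c$. For a fixed function $f$, the two sums in $D(f)$ have means $\mathbb E\{\alpha(X)f(X,Y(0))\}$ and $\mathbb E\{\beta(X)f(X,Y(0))\}$. Condition 1(a) gives

$$
0\le\beta\le2\alpha\le2,\qquad|\alpha-\beta|\le1,\qquad\|\alpha(X)-\beta(X)\|_2=\zeta .
$$

## S1. Technical Proofs

### S1.1. Proof of Proposition 1

Let $\vartheta=\frac12\min(\epsilon^{1-1/p},m^{-1/2})$. Let $\xi$ be uniform on $\{-\frac12,\frac12\}$, and let $B_0\sim{\rm Bernoulli}(\epsilon)$ be independent of it. Take $Y(1)=0$ and $Y(0)=\xi+\vartheta B_0/\epsilon$, and give the EC outcomes the law of $\xi$. Then $\|Y(0)\|_p\le1$ and $\tau=-\vartheta$. Deleting the second summand of $Y(0)$ gives a coupling with $\mathbb P(b_j\ne0)=\epsilon$.

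The sum $\sum_{i\in\mathcal R}(1-A_i)Y_i$ has mean $m\vartheta\le\sqrt m/2$ and variance at least $m/4$. The $p$th absolute central moments of its summands total at most $2^pm$. By Lyapunov's theorem, applied along arbitrary sequences of $(n,\epsilon)$, the sum is negative with probability at least $\mathbb P\{N(0,1)<-1\}-o(1)$ as $m\to\infty$, uniformly in $n$ and $\epsilon$.

Some control has a positive outcome, except with probability at most $e^{-m/2}$. Hence, for large $m$, there is an event $E_1$ of probability at least $0.15$ on which $\bar Y_{\mathcal C}<0$ and the control outcomes are not all equal. The latter ensures that the influence score is a positive multiple of $|y-\bar Y_{\mathcal C}|$.

The event $E_2=\{\sum_jY_j\le0\}$ is independent of $E_1$ and has probability at least $1/2$. On $E_1$, all ECs with outcome $-\frac12$ are ranked before all those with outcome $\frac12$. On $E_1\cap E_2$, every partial sum along the ranking is therefore nonpositive. Thus $\hat\tau_{\mathcal S_k}>0$ for all $k$, and every error exceeds $\vartheta$. The first claim follows because $0.075/4>1/60$.

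For the second claim, suppose $\mathbb P(\hat\mu_{\mathcal E}\le0)\ge1/2$, and use this event in place of $E_2$. Otherwise replace $Y(0)$ by $-Y(0)$, which leaves the EC law unchanged, and reverse the inequalities. $\square$

### S1.2. Two Lemmas

Let $f_{0,u}=1\{s>u\}$ and $f_{1,u}={\rm sgn}(U)\,\ell^{-1}1\{s>u\}$. Let $\tilde\tau_t$ denote (1) without its last sum.

**Lemma S1.** For every data set and every $t\ge0$,

$$
|\hat\tau_t-\hat\tau^\circ|\le8\kappa\hat\Delta(t)+\int_t^\infty\{2|D(f_{0,u})|+3|D(f_{1,u})|\}\,du .
$$

For $t>0$, also $|\tilde\tau_t-\hat\tau^\circ|\le8\kappa\hat\Delta(t)+5\sum_jc_j\{s(Z_j^\circ)-t\}_+$.

*Proof.* For $t=0$, use $\hat\tau^\circ-\hat\tau_0=D(U)$ and $U=\int_0^\infty f_{1,u}\,du$.

Let $t>0$, and put $h_t=\chi_t(U-\nu_t)$ and $g_t=(1-\chi_t)(U-\nu_t)$. By the definition of $\nu_t$, we have $\sum_jc_jh_t(Z_j)=0$. Since $U-\nu_t=g_t+h_t$,

$$
\hat\tau^\circ-\hat\tau_t=D(g_t)+\sum_jc_j\{h_t(Z_j)-h_t(Z_j^\circ)\}.\tag{S1}
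$$

The same identity holds for $\tilde\tau_t$ with the RCT sum omitted from $D(g_t)$.

Where $\chi_t>0$, we have $|U|\le s<2t$. Thus $|\nu_t|\le2t$ and $|h_t|\le4t$. As a function of $y$, $\chi_t$ is $(\kappa/t)$-Lipschitz, so $h_t$ is $(1+4\kappa)$-Lipschitz. It follows that

$$
|h_t(Z_j)-h_t(Z_j^\circ)|\le\min(5\kappa|b_j|,8t)\le8\kappa\min(|b_j|,t).
$$

Next let $\varphi_t(s)=s\min\{1,(s/t-1)_+\}$. This function is absolutely continuous, vanishes on $[0,t]$ and has derivative in $[0,3]$. Since $(1-\chi_t)U={\rm sgn}(U)\varphi_t(s)/\ell$,

$$
g_t=\int_t^\infty\varphi_t'(u)f_{1,u}\,du-\frac{\nu_t}t\int_t^{2t}f_{0,u}\,du .
$$

Linearity of $D$ gives the first claim. The same formula gives $|g_t|\le5(s-t)_+$, and hence the second. $\square$

**Lemma S2.** Fix $u\ge0$ and a nonrandom $f$ with $|f|\le1\{s>u\}$, and write $S=S(u)$. Under Condition 1(a),

$$
\|D(f)\|_2\le(\zeta+\sqrt{3/m})\sqrt S .
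$$

Under Condition 1,

$$
\left\|\left\{|D(f)|-12\sqrt{L\hat S(u)/m}\right\}_+\right\|_2\le C\left\{e^{-L/2}\sqrt{S/m}+\min\left(1/m,\sqrt{S/m}\right)\right\}.
$$

*Proof.* We have $|\mathbb ED(f)|\le\min(\zeta\sqrt S,S)$. The variable $D_0=D(f)-\mathbb ED(f)$ is a sum of independent centered terms, each bounded by $2/m$. Its variance is at most $m^{-1}\mathbb E\{(\alpha+\beta)|f|\}\le3S/m$. This proves the first claim.

If $mS<1$, then $\|D(f)\|_2\le S+\sqrt{3S/m}\le3\sqrt{S/m}$, which proves the second claim in this case.

Suppose $mS\ge1$. Then

$$
\mathbb ED_0^4\le3(3S/m)^2+(2/m)^2(3S/m)\le39(S/m)^2 .
$$

The variable $m\hat S(u)$ is a sum of independent $[0,1]$-valued terms with total mean $mS$. By Chernoff's bound, $E_1=\{\hat S(u)<S/4\}$ has probability at most $e^{-mS/4}$. By Bernstein's inequality, $E_2=\{|D_0|>5\sqrt{LS/m}\}$ has probability at most

$$
2\exp\left\{-\min\left(\tfrac{25}{12}L,\ \tfrac{15}8\sqrt{LmS}\right)\right\}\le2e^{-2L}+2e^{-\sqrt{mS}}.
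$$

Outside $E_1\cup E_2$, Condition 1(b) gives $|D(f)|\le6\sqrt{LS/m}\le12\sqrt{L\hat S(u)/m}$. On the complement of $E_1$, the threshold also dominates $|\mathbb ED(f)|$. The positive part is therefore at most $|D_0|1_{E_1\cup E_2}+S1_{E_1}$. By the Cauchy–Schwarz inequality, its $L_2$ norm is at most

$$
C\sqrt{S/m}\left(e^{-L/2}+e^{-\sqrt{mS}/4}+e^{-mS/16}\right)+Se^{-mS/8}\le C\left(e^{-L/2}\sqrt{S/m}+1/m\right).\qquad\square
$$

### S1.3. Proof of Theorem 1

The independent summands of $\hat\Delta(t)$ lie in $[0,\bar ct]$, and $\mathbb E\hat\Delta(t)\le2\Delta(t)$. Hence

$$
\mathbb E\hat\Delta(t)^2\le4\Delta(t)^2+2\bar c\,t\,\Delta(t).\tag{S2}
$$

Take $L_2$ norms in Lemma S1. Then apply Minkowski's integral inequality, (S2) and the first claim of Lemma S2. $\square$

### S1.4. Proof of Theorem 2

*First*, we control all candidates at once. Put

$$
\Xi=\int_0^\infty\sum_{k=0}^1(2+k)\left\{|D(f_{k,u})|-12\sqrt{L\hat S(u)/m}\right\}_+du,\qquad d(t)=8\kappa\hat\Delta(t)+\Xi .
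$$

Lemma S1 gives, simultaneously for all $t\ge0$,

$$
|\hat\tau_t-\hat\tau^\circ|\le d(t)+r(t).\tag{S3}
$$

Here $r$ is nonincreasing, $d$ is nondecreasing, and $d(2t)\le2d(t)$.

*Second*, we analyze the selection. For $u\le t$, (S3) gives $|\hat\tau_t-\hat\tau_u|\le2d(t)+2r(u)$. Thus $\widehat{\rm bias}(t)\le2d(t)$ for $t\in\mathcal T$. For such $t$,

$$
|\hat\tau-\hat\tau_t|\le\widehat{\rm bias}(\hat t\vee t)+2r(\hat t\wedge t)\le J(\hat t)+J(t)\le2J(t)\le4d(t)+4r(t).
$$

Therefore $|\hat\tau-\hat\tau^\circ|\le5d(t)+5r(t)$ on the grid.

For an arbitrary $t>t_0$, let $t'$ be the smallest grid point that is at least $t$, or the largest grid point if there is none. Then $t'\le2t$. Also $r(t')\le r(t)$, because $r$ vanishes at the largest grid point. Applying the grid bound at $t'$ gives

$$
|\hat\tau-\hat\tau^\circ|\le10d(t)+5r(t).\tag{S4}
$$

For $t\le t_0$, we have $\hat\tau_t=\hat\tau_{t_0}=\hat\tau_{\rm aipw}$. Since $\widehat{\rm bias}(t_0)=0$,

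$$
|\hat\tau-\hat\tau_{\rm aipw}|\le2J(t_0)=4r(t_0)\le4r(t).\tag{S5}
$$

Together with (S3), this proves (S4) for these $t$ as well.

*Finally*, $\mathbb E\hat S(u)=S(u)$. Minkowski's inequality gives $\|r(t)\|_2\le60\sqrt{L/m}\,T(t)$ and, with Lemma S2, $\|\Xi\|_2\le C\Gamma$. Insert these bounds and (S2) into (S4), and minimize over $t$. The last statement of the theorem follows from (S5) at $t=0$, which does not use Condition 1. $\square$

### S1.5. Proof of Theorem 3

**Upper bound.** Write $U(0)=Y(0)-\hat\mu_0(X)$. Direct calculation gives

$$
\mathbb E\hat\tau^\circ-\tau=\mathbb E\{(\alpha-\beta)U(0)\},
$$

which is at most $\zeta$ in absolute value. The sums $\sum_{i\in\mathcal C}c_iU_i$ and $\sum_jc_jU_j^\circ$ each have variance at most $2\bar c$. The average in $H$ has variance $\lesssim1/n$. Since $\bar c\le M/(m+N)$,

$$
\mathbb E(\hat\tau^\circ-\tau)^2\lesssim\omega .\tag{S6}
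$$

On $\mathcal P(\Lambda)$ we have $\Delta\le\Delta_\Lambda$. For $t\le t_1:=\sqrt{m+N}$,

$$
\bar c\,t\,\Delta(t)\le\Delta(t)^2+\bar c^2t^2\le\Delta(t)^2+M^2\omega .\tag{S7}
$$

For these $t$, Theorem 1 and (2) yield

$$
\mathbb E(\hat\tau_t-\tau)^2\lesssim\omega+\Delta_\Lambda(t)^2+m^{-1}\min(1,t^{2-p}).
$$

The sum $\sum_jc_j\{s(Z_j^\circ)-t\}_+$ has mean at most $2\kappa^pt^{1-p}$ and variance at most $2\kappa^2\bar c$. Lemma S1 and (S2) therefore give, for $0<t\le t_1$,

$$
\mathbb E(\tilde\tau_t-\tau)^2\lesssim\omega+\Delta_\Lambda(t)^2+t^{2-2p}.
$$

For $t>t_1$, use $\tilde\tau_{t_1}$, noting that $\Delta_\Lambda(t_1)\le\Delta_\Lambda(t)$ and $t_1^{2-2p}\le\omega$. For every $t$, some candidate thus has risk $\lesssim\omega+\Delta_\Lambda(t)^2+v_1(t)$. This proves the upper bound.

**Lower bound.** We construct a difficult pair of residual laws for each $\Lambda$. Let $\xi\sim N(0,1)$ and $k_p=1/(1+\|\xi\|_p)$.

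**Lemma S3.** For every $\Lambda$ and $1\le L\le m$, there are laws $F_0,F_1$ on $\mathbb R$ with the following properties.

1. Their $p$th absolute moments are at most one.
2. They admit a coupling whose absolute difference is stochastically dominated by $\Lambda$.
3. $\chi^2(F_1\|F_0)\le L/(Mm)$.
4. The squared difference of their means is $\gtrsim\Phi_L(\Lambda)$.

*Proof.* If $\Lambda$ is concentrated at zero, then $\Phi_L=0$ and we take $F_0=F_1$. Otherwise, by continuity, there is $t>0$ with $\Delta_\Lambda(t)^2=v_L(t)$. Put $\delta=\Delta_\Lambda(t)$, so that $\Phi_L\le2\delta^2$. Let $B\sim\Lambda$ be independent of $\xi$, and put $V=\min(B,t)$. Then $\mathbb EV=\delta$. We first obtain the four properties with $2L/m$ in property 3.

*Case 1: $\mathbb E(V1\{V\le1\})\ge\delta/2$.* Let $V_1=V1\{V\le1\}$. Let $F_0$ and $F_1$ be the laws of $k_p\xi$ and $k_p(\xi+V_1)$. Properties 1 and 2 are immediate, and the means differ by at least $k_p\delta/2$. With $V_1'$ an independent copy of $V_1$,

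$$
\chi^2(F_1\|F_0)=\mathbb E\exp(V_1V_1')-1\le2(\mathbb EV_1)^2\le2L/m .\tag{S8}
$$

*Case 2: $\mathbb E(V1\{V>1\})>\delta/2$.* Let $\lambda$ be the law of $V$ restricted to $(1,t]$, and put

$$
I=\int v^{p/2}\,d\lambda(v)\le t^{p/2-1}\delta .
$$

The identity $\delta^2=v_L(t)$ gives $I^2\le L/m$ and $It^{p/2}\le1$. Hence $q(v)=v^{-p/2}/I$ is at least one on $(1,t]$, and $\int v^pq\,d\lambda=1$. On $(1,t]$, define

$$
dF_0=\tfrac14\,q\,d\lambda,\qquad dF_1=\tfrac14\,(q+1)\,d\lambda,
$$

and place the remaining mass of each law at zero. Both $p$th moments are at most $1/2$. The masses at zero are at least $3/4$ and $1/2$, respectively.

The law $F_1$ arises from $F_0$ by moving mass $d\lambda(v)/4$ from $0$ to $v$, which proves property 2. The means differ by $\frac14\int v\,d\lambda\ge\delta/8$. Finally, $\lambda(1,t]\le I$, so

$$
\chi^2(F_1\|F_0)=\frac14\int\frac{d\lambda}q+\frac{\{\lambda(1,t]/4\}^2}{F_0(\{0\})}\le\frac{I^2}4+\frac{I^2}{12}\le\frac Lm .
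$$

In either case, replace $F_1$ by $(1-\eta)F_0+\eta F_1$ with $\eta=(2M)^{-1/2}$. This preserves properties 1 and 2. It multiplies the divergence and the squared mean difference by $\eta^2$. $\square$

For $k=0,1$, let $\mathbb P_k$ be the law with $Y(1)=\hat\mu_1(X)$, RCT control residuals distributed as $F_k$, and EC residuals distributed as $F_0$. All residuals are independent of the covariates. Then $\mathbb P_0\in\mathcal P_0\subseteq\mathcal P(\Lambda)$ and $\mathbb P_1\in\mathcal P(\Lambda)$. The likelihood ratio of the observed data satisfies

$$
\mathbb E_0\left(\frac{d\mathbb P_1}{d\mathbb P_0}\right)^2=\{1+\mathbb P(A=0)\,\chi^2(F_1\|F_0)\}^n\le e^L .
$$

Let $\tau_k$ be the ATE and $R_k$ the MSE of an estimator $\check\tau$ under $\mathbb P_k$. By the Cauchy–Schwarz inequality,

$$
\Phi_L(\Lambda)^{1/2}\lesssim|\tau_1-\tau_0|\le\mathbb E_1|\check\tau-\tau_1|+\mathbb E_1|\check\tau-\tau_0|\le R_1^{1/2}+e^{L/2}R_0^{1/2}.\tag{S9}
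$$

Taking $L=1$ gives the lower bound $\Phi_1(\Lambda)$.

It remains to obtain $\omega$, for which we use two pairs in $\mathcal P_0$. In the first, only the treated residual changes, from $k_p\xi$ to $k_p(\xi+n^{-1/2})$. In the second, the control residual changes in both sources, from $k_p\xi$ to $k_p\{\xi+(m+N)^{-1/2}\}$. The likelihood ratios have second moments at most $e$ and $e^{2M}$. The argument of (S9) gives lower bounds of order $1/n$ and $1/(m+N)$. $\square$

### S1.6. Proof of Theorem 4

(a) Let $t_L=(m/L)^{1/p}$, so that $1\le t_L\le\sqrt m$. For $t\le t_L$, we have $v_L(t)=(L/m)\min(1,t^{2-p})$. Theorem 2, (2), (S6) and (S7) then bound the MSE by a constant times

$$
\omega+\Delta_\Lambda(t)^2+v_L(t)+e^{-L}/m+m^{-2+2/p}.
$$

For $t>t_L$, use this bound at $t_L$, where $\Delta_\Lambda(t_L)\le\Delta_\Lambda(t)$ and $v_L(t_L)=(L/m)^{2-2/p}$. Taking the infimum over $t$ proves the claim.

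(b) Write (S9) as $2\sqrt{\gamma\,\Phi_L}\le R_1^{1/2}+e^{L/2}R_0^{1/2}$, with $\gamma$ depending only on $p$ and $M$. If $R_0\le\gamma e^{-L}\Phi_L$, then $R_1\ge\gamma\,\Phi_L$.

(c) Put $\eta=1/(2Mm)$. Let $F$ have mass $\eta$ at $\eta^{-1/p}$ and the rest at zero. Take $Y(1)=0$, and let the EC outcomes have law $F$, independently of the covariates.

First let $Y(0)=0$, so that $\tau=0$. Multiplying all outcomes by $K>0$ keeps the law in $\mathcal P_\infty$ and, by equivariance, multiplies the MSE by $K^2$. Since the maximal MSE is finite, the estimator is almost surely zero under this first law.

Now let $Y(0)\sim F$ independently of $X$, which gives a law in $\mathcal P_0$. All observed RCT outcomes vanish with probability at least $1-Mm\eta=1/2$. Restricted to this event, the data law is absolutely continuous with respect to the first law, so the estimator is again zero. Since $|\tau|=\eta^{1-1/p}$, the MSE is at least $\eta^{2-2/p}/2$. $\square$

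### S1.7. Proof of Theorem 5

(a) Condition 1(b) holds for large $n$, because $\zeta^2\le M/m$ and $L\to\infty$. Take $t=(L/x_n)^{1/p}$, which is eventually at least one. Concavity gives $\Delta_\Lambda(t)\le t\Delta_\Lambda(1)$. Also $\Delta_\Lambda(1)\le\sqrt{x_n/n}\le x_n$ and $n\bar c=O(1)$.

After multiplication by $n$, each term inside the infimum in Theorem 2 is therefore at most of order

$$
t^2x_n=\{L^{2/(p-2)}x_n\}^{1-2/p}\to0 .
$$

By (2), $n\Gamma^2=O(e^{-L}+n^{-1+2/p})\to0$.

(b) Pass to a subsequence on which $\Delta_\Lambda(1)\ge\gamma_0/\sqrt n$ for a constant $\gamma_0>0$. Let $B\sim\Lambda$ and $V=\eta\min(B,1)$, with $\eta\le1$ chosen so that $\mathbb EV=\gamma_0/\sqrt n$.

Under both of the following laws, $Y(1)=\hat\mu_1(X)$ and $U_j=k_p\xi_j$. Under $\mathbb P_0$, the RCT control residual is $k_p\xi$ and $b_j=0$. Under $\mathbb P_1$, it is $k_p(\xi+V)$ and $b_j=-k_pV_j$. The variables $\xi$, $V$ and the covariates are independent. Both laws belong to $\mathcal P(\Lambda)$.

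As in (S8), the likelihood ratio of the observed data has second moment at most $\exp(2\gamma_0^2)$. Hence any statistic tending to zero in probability under $\mathbb P_0$ does so under $\mathbb P_1$.

Suppose $\check\tau$ has the stated property. Under $\mathbb P_0$ we have $\hat\tau^\circ=\hat\tau_{\mathcal E}$, so $\sqrt n(\check\tau-\hat\tau_{\mathcal E})\to0$ in probability under both laws. Under $\mathbb P_1$, it follows that

$$
\sqrt n(\hat\tau_{\mathcal E}-\hat\tau^\circ)=k_p\sqrt n\sum_jc_jV_j\to0
$$

in probability. The mean of this variable is $k_p\gamma_0\mathbb E\beta(X)$, which is bounded away from zero because $\beta\ge N/\{M^2(m+N)\}$. Its variance is at most $2n\bar c\,\mathbb EV\to0$. This is a contradiction. $\square$

### S1.8. Proof of Proposition 2

Put $c_j'=c_jG_j/\rho\le1/m$, and use these weights in $D$ and $\hat\Delta$. Since $G_j$ is independent of $(X_j,Y_j^\circ)$, the means of the sums in $D$ are unchanged, and Lemma S2 still holds. Inequality (S2) holds with $\Delta_G$ and $\bar c/\rho$ in place of $\Delta$ and $\bar c$.

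For $u\le2t$, we have $\chi_u(Z_j)=0$ whenever $G_j=0$. Hence $\sum_jc_j'h_u(Z_j)=0$. Identity (S1) therefore holds for $\hat\tau_G^\circ-\hat\tau_u$ with the additional term $\nu_u\sum_j(c_j-c_j')$.

Add $2u\,|\sum_j(c_j-c_j')|$ to $d(u)$. This preserves monotonicity and the inequality $d(2u)\le2d(u)$, and (S3) holds for all $u\le2t$. The derivation of (S4) at $t$ uses (S3) only at these levels, so it remains valid. Finally,

$$
\mathbb E\Big\{\sum_j(c_j-c_j')\Big\}^2\le2\bar c/\rho
$$

and $\Delta_G(t)\le t$. Taking $L_2$ norms in (S4) completes the proof. $\square$
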